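# A short counting proof of the density formula for the synthetic minority oversampling technique (SMOTE)

Claude

*Autonomous unpublished manuscript*

## Abstract

When one class of a data set is scarce, it is often enlarged with synthetic samples. The synthetic minority oversampling technique (SMOTE) places each new sample on the segment from a minority point to one of its $K$ nearest neighbors. Elreedy, Atiya and Kamalov expressed the density of such a sample through the incomplete beta function, and Sakho, Malherbe and Scornet later gave a second derivation. Both treat every neighbor rank separately, sum over the ranks, and convert the sum by a binomial–beta identity. This paper gives a shorter proof that needs none of these steps. The beta integral is the probability of one arrangement of the sample, and the constant in front of it is the number of such arrangements. The proof applies to $N$ independent minority samples from any density on $\mathbb{R}^d$, with $1\le K\le N-2$. The formula we prove has the factor $N-K-1$ where the original statement prints $N-K$. This correction is necessary, since the printed expression does not integrate to one.

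**Keywords** SMOTE · Class imbalance · Distribution density · Nearest neighbors · Incomplete beta function

## 1 Introduction

In tasks such as fraud detection and medical diagnosis, the class that matters most is often the one with the fewest examples. A classifier trained on such data tends to favor the majority class. One remedy is to change the loss or the learning algorithm. Another, which works with any classifier, is to change the data by removing majority samples or adding minority ones.

The best known way of adding samples is SMOTE (Chawla et al., 2002), which interpolates between neighboring minority points. Its output generally does not follow the minority distribution, so it is natural to ask which distribution it does follow. Elreedy et al. (2024) answered this question with an exact integral formula for the density.

The existing derivations reach that formula through the distributions of the first, second, ..., $K$th neighbors. SMOTE, however, picks uniformly among these neighbors, so their internal order is irrelevant. We leave them unordered and use the $(K+1)$th neighbor to separate them from the rest of the sample. Integrating over this separating point gives the incomplete beta function at once.

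This paper contributes the following:

- We give a short, self-contained proof of the marginal and conditional density formulas, for independent samples from an arbitrary density and $1\le K\le N-2$. It uses only the probability integral transform, symmetry, and a change of scale.
- We interpret the leading constant as a count, equal to $(N-K-1)\binom{N-1}{K}$. This agrees with the computation of Sakho et al. (2024), and shows that the constant printed by Elreedy et al. (2024) is too large by the factor $(N-K)/(N-K-1)$.

Section 2 reviews the earlier proofs and the sources of our ideas. Section 3 states and proves the formula. Section 4 checks it on an example, and Sect. 5 concludes.

## 2 Related work

Elreedy and Atiya (2019) study the mean and covariance of SMOTE samples. The density itself is due to Elreedy et al. (2024). They fix a neighbor rank $k$ and follow an infinitesimal probability mass through the interpolation. They then condition on a spherical shell, and obtain the distribution of its radius from the beta law for the coverage of the $k$th neighbor (Fukunaga & Hostetler, 1973). Finally, they sum over $k$ and rewrite the resulting binomial distribution function as an incomplete beta function.

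The closest work, and the simplest earlier proof known to us, is that of Sakho et al. (2024). Working with densities of bounded support, they replace the geometric reasoning by a change of variables. The rest of the route is similar: a density for each rank $k$, a sum over $k$, and a separate technical lemma converting the binomial sum into a beta integral. The second step of our proof is their change of variables. Our simplification lies in the first step, which replaces the rank densities, the sum and the technical lemma by one count.

Other theoretical studies address different questions. Ahmad et al. (2025) prove concentration and excess risk bounds for learning from SMOTE samples. Kamalov et al. (2026) study the convergence of these samples in one dimension, and quote the density formula with its originally printed constant.

The ideas behind our first step are classical. Reading a beta integral as the probability that uniform points fall on prescribed sides of another uniform point goes back to the billiard-table argument of Bayes (1763). The same counting is standard for order statistics (David & Nagaraja, 2003). Conditioning on the next neighbor in order to treat the nearer ones symmetrically is familiar in nearest neighbor theory (Kaufmann & Reiss, 1992; Srinivasa & Haenggi, 2010). What we add is the observation that these ideas produce the SMOTE formula directly in its final form. No result from these works is assumed below.

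## 3 SMOTE density analysis

### 3.1 SMOTE algorithm

We analyze one draw of the procedure of Chawla et al. (2002).

**Algorithm 1** Generation of one SMOTE sample from $N$ minority samples.

1. Pick one of the $N$ samples uniformly, and call it the seed $x_0$.
2. Among the other $N-1$ samples, find the $K$ closest to $x_0$ in Euclidean distance.
3. Pick one of these $K$ samples uniformly, and call it $Y$.
4. Draw $W$ uniformly from $[0,1]$, and return $Z=x_0+W(Y-x_0)$.

The three random draws are independent of each other and of the data.

### 3.2 Notation

The minority samples are independent, with a common density $p_X$ on $\mathbb{R}^d$, where $d\ge1$. We do not assume that $p_X$ is continuous, bounded, or of bounded support. Probabilities refer to both the data and the algorithm, and densities are determined up to null sets.

As in Elreedy et al. (2024), $B(x,r)$ is the closed ball with center $x$ and radius $r$. Its coverage and the incomplete beta function are

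$$
I_{B(x,r)}=\int_{B(x,r)}p_X(y)\,\mathrm{d}y,
\qquad
B(q;a,b)=\int_0^q t^{a-1}(1-t)^{b-1}\,\mathrm{d}t. \tag{1}
$$

We also write

$$
C=(N-K-1)\binom{N-1}{K}. \tag{2}
$$

### 3.3 Theoretical analysis of SMOTE density

**Theorem 1** *Let the $N$ minority samples be independent with density $p_X$ on $\mathbb{R}^d$, and let $1\le K\le N-2$. Then the output $Z$ of Algorithm 1 has density*

$$
\begin{aligned}
p_Z(z)={}&(N-K-1)\binom{N-1}{K}\int_{\mathbb{R}^d}p_X(x)\int_{\|z-x\|}^{\infty}
p_X\!\left(x+\frac{(z-x)r}{\|z-x\|}\right)\frac{r^{d-2}}{\|z-x\|^{d-1}}\\
&\times B\!\left(1-I_{B(x,r)};N-K-1,K\right)\mathrm{d}r\,\mathrm{d}x .
\end{aligned} \tag{3}
$$

**Lemma 1** *Under the same assumptions, the conditional density of $Z$ given the seed $x_0$ is, for $z\neq x_0$,*

$$
\begin{aligned}
p_Z(z|x_0)={}&(N-K-1)\binom{N-1}{K}\int_{\|z-x_0\|}^{\infty}
p_X\!\left(x_0+\frac{(z-x_0)r}{\|z-x_0\|}\right)\frac{r^{d-2}}{\|z-x_0\|^{d-1}}\\
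&\times B\!\left(1-I_{B(x_0,r)};N-K-1,K\right)\mathrm{d}r .
\end{aligned} \tag{4}
$$

**Proof of Theorem 1 and Lemma 1** The index of the seed is independent of the data. Hence the seed has density $p_X$, and given its value $x_0$, the other samples $X_1,\dots,X_{N-1}$ are independent with density $p_X$. We condition on $x_0$ and put

$$
T_i=1-I_{B(x_0,\|X_i-x_0\|)} .
$$

The function $r\mapsto I_{B(x_0,r)}$ is the distribution function of $\|X_i-x_0\|$, and it is continuous because spheres have zero volume. By the probability integral transform, the $T_i$ are independent and uniform on $[0,1]$. In particular, they are almost surely distinct, and a larger $T_i$ means a nearer point.

*Step 1: the chosen neighbor.* Record the set $S$ of indices of the $K$ nearest points, and the index $j$ of the next nearest. There are $C$ possible pairs $(S,j)$. The pair $(\{1,\dots,K\},K+1)$ corresponds to the event

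$$
E=\{\,T_1,\dots,T_K\;>\;T_{K+1}\;>\;T_{K+2},\dots,T_{N-1}\,\}.
$$

For every Borel set $A$,

$$
P(Y\in A)=\sum_{(S,j)}\frac1K\sum_{i\in S}P\big(X_i\in A,\ (S,j)\text{ occurs}\big)=C\,P(X_1\in A,\ E), \tag{5}
$$

since relabeling the samples turns each of the $CK$ probabilities in the sum into the last one.

Now fix $X_1=y$ and $T_{K+1}=t$. The event $E$ requires that $t<T_1=1-I_{B(x_0,\|y-x_0\|)}$, that $T_2,\dots,T_K$ lie above $t$, and that $T_{K+2},\dots,T_{N-1}$ lie below $t$. The last two requirements together have probability $(1-t)^{K-1}t^{N-K-2}$. Integrating over $0<t<T_1$ gives the beta integral of Eq. (1). By Eq. (5), $Y$ therefore has density

$$
p_Y(y)=C\,p_X(y)\,B\!\left(1-I_{B(x_0,\|y-x_0\|)};N-K-1,K\right). \tag{6}
$$

*Step 2: the interpolation.* Given $W=w>0$, the point $Z=x_0+w(Y-x_0)$ has density $w^{-d}p_Y(x_0+(z-x_0)/w)$. Average over $w$ and substitute $w=\rho/r$, where $\rho=\|z-x_0\|>0$:

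$$
p_Z(z|x_0)=\int_0^1p_Y\!\left(x_0+\frac{z-x_0}{w}\right)\frac{\mathrm{d}w}{w^{d}}
=\int_\rho^\infty p_Y\!\left(x_0+\frac{(z-x_0)r}{\rho}\right)\frac{r^{d-2}}{\rho^{d-1}}\,\mathrm{d}r. \tag{7}
$$

The argument of $p_Y$ in the last integral lies at distance $r$ from $x_0$, so inserting Eq. (6) gives Eq. (4). Averaging over the seed gives Eq. (3). All integrands are nonnegative, so Tonelli's theorem justifies each interchange of integrals. □

**Remark 1** (The constant) Theorem 1 and Lemma 1 of Elreedy et al. (2024) are Eqs. (3) and (4) with $N-K$ in place of the leading factor $N-K-1$. Since Eqs. (3) and (4) are probability densities, the printed expressions integrate to $(N-K)/(N-K-1)$, and cannot hold as written. The discrepancy is a copying slip: their Eq. (24) has the correct factor, which changes when it is substituted into their Eq. (25). Nothing else in the two formulas needs to be altered.

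**Remark 2** (The case $K=N-1$) This is the only other value of $K$ for which Algorithm 1 is defined. The beta formula does not apply to it, because $B(q;0,K)$ diverges for $q>0$. Here $Y$ is simply a uniformly chosen sample other than the seed, so $p_Y=p_X$. Step 2 then shows that Eqs. (3) and (4) hold with the product of $C$ and the beta function replaced by $1$.

## 4 Examples and results

We check the formula by an exact calculation on a distribution used by Elreedy et al. (2024), the uniform law on the planar disk of radius $3$. This section is not needed for the proof.

Take the seed at the origin, with $N=4$ and $K=2$. For $r\le3$ the coverage is $u=r^2/9$. Also $C=3$ and $B(1-u;1,2)=(1-u^2)/2$. For $0<\rho=\|z\|\le3$, Lemma 1 gives

$$
p_Z(z|0)=\frac{1}{6\pi\rho}\int_\rho^3\left(1-\frac{r^4}{81}\right)\mathrm{d}r
=\frac{1}{6\pi\rho}\left(\frac{12}{5}-\rho+\frac{\rho^5}{405}\right). \tag{8}
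$$

The same density can be found without the lemma. Each of the three other samples has a distance from the origin with density $f(r)=2r/9$. The densities of the three ordered distances add up to $3f$, and the largest distance has density $3u^2f$. The chosen neighbor is equally likely to be either of the two nearer points, so its distance has density

$$
h(r)=\frac{3f(r)-3u^2f(r)}{2}=\frac r3\left(1-\frac{r^4}{81}\right).
$$

Thus $\|Z\|=W\|Y\|$ has density $\int_\rho^3h(r)\,r^{-1}\mathrm{d}r$. By rotational symmetry, dividing by $2\pi\rho$ gives the density of $Z$, which is again Eq. (8). Its total mass is

$$
\frac13\left(\frac{36}{5}-\frac92+\frac{3}{10}\right)=1,
$$

whereas the printed constant would give mass $2$.

Table 1 lists the mass of the printed formula for the parameter pairs in the figures of Elreedy et al. (2024). At these values the excess is only a few percent.

**Table 1** Total mass of the formula with the printed factor $N-K$, for any density $p_X$

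| $N$ | $K$ | Total mass | Excess (%) |
|---|---|---|---|
| 30 | 3 | $27/26$ | 3.8 |
| 50 | 3 | $47/46$ | 2.2 |
| 50 | 5 | $45/44$ | 2.3 |

## 5 Conclusions and future work

For independent minority samples with a density and $1\le K\le N-2$, the SMOTE density formula follows from one count and one change of scale. The proof also explains each factor. The constant counts the choices of $K$ neighbors and a separating point, the incomplete beta function is the probability of one such choice given the position of the selected neighbor, and $r^{d-2}/\|z-x\|^{d-1}$ is the Jacobian of the interpolation.

The count relies on the symmetric treatment of the $K$ neighbors, so it may be useful for variants of SMOTE that combine several neighbors at once. Variants whose choice of seed depends on the majority class, such as Borderline SMOTE (Han et al., 2005), would need a further argument.

## References

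Ahmad, T., Kalan, M. M., Portier, F., & Stupfler, G. (2025). Concentration and excess risk bounds for imbalanced classification with synthetic oversampling. arXiv:2510.20472.

Bayes, T. (1763). An essay towards solving a problem in the doctrine of chances. *Philosophical Transactions of the Royal Society of London, 53*, 370–418.

Chawla, N. V., Bowyer, K. W., Hall, L. O., & Kegelmeyer, W. P. (2002). SMOTE: Synthetic minority over-sampling technique. *Journal of Artificial Intelligence Research, 16*, 321–357.

David, H. A., & Nagaraja, H. N. (2003). *Order statistics* (3rd ed.). Wiley.

Elreedy, D., & Atiya, A. F. (2019). A comprehensive analysis of synthetic minority oversampling technique (SMOTE) for handling class imbalance. *Information Sciences, 505*, 32–64.

Elreedy, D., Atiya, A. F., & Kamalov, F. (2024). A theoretical distribution analysis of synthetic minority oversampling technique (SMOTE) for imbalanced learning. *Machine Learning*. Published online January 2023. https://doi.org/10.1007/s10994-022-06296-4

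Fukunaga, K., & Hostetler, L. (1973). Optimization of k nearest neighbor density estimates. *IEEE Transactions on Information Theory, 19*(3), 320–326.

Han, H., Wang, W. Y., & Mao, B. H. (2005). Borderline-SMOTE: A new over-sampling method in imbalanced data sets learning. In *International Conference on Intelligent Computing* (pp. 878–887). Springer.

Kamalov, F., Sulieman, H., & Pedrycz, W. (2026). Theoretical convergence of SMOTE-generated samples. arXiv:2601.01927.

Kaufmann, E., & Reiss, R.-D. (1992). On conditional distributions of nearest neighbors. *Journal of Multivariate Analysis, 42*(1), 67–76.

Sakho, A., Malherbe, E., & Scornet, E. (2024). Do we need rebalancing strategies? A theoretical and empirical study around SMOTE and its variants. arXiv:2402.03819.

Srinivasa, S., & Haenggi, M. (2010). Distance distributions in finite uniformly random networks: Theory and applications. *IEEE Transactions on Vehicular Technology, 59*(2), 940–949.
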